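# The Exact Cost of Task-Dependent Layer Freezing in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner meets its tasks one at a time and must keep what it learned from the earlier ones. A common defense against forgetting is to freeze part of each layer. Andle and Yasaei Sekeh proposed to let the frozen share depend on the task, by protecting the layers most sensitive to it. In this paper we ask *what it costs to change the freezing rates from task to task*, and we answer for linearized networks with jointly solvable tasks. With equal rates in all layers, normalized forgetting is known never to exceed 1. For every schedule of rates over $T$ tasks, we determine the worst-case forgetting up to a factor $1-O(1/T)$. It stays bounded if and only if the log-rates are, up to a shift common to all layers, a sequence of bounded variation plus a square-summable sequence. When selected layers are protected by a factor $\kappa$, the worst case grows at the exact rate $(\kappa+1)^2/4\kappa$ per task, and it remains exponential in random order. No choice of sensitivity score avoids this: every bounded rule that computes the relative rates from a fixed number of recent tasks is either constant on generic data or forgets exponentially on some periodic task sequence.

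## 1 Introduction

People acquire new skills without relearning the old ones. Neural networks trained on a sequence of tasks often cannot, a failure known as catastrophic forgetting. Many continual learning (CL) methods respond by freezing some weights before the next task arrives [2].

Andle and Yasaei Sekeh [1] proposed to guide this decision by information flow. For each task they score a layer by the mean absolute correlation between its filters and those of the next layer, and they freeze a larger share of the $n$ top-scoring layers. The scores are recomputed for every task, so the relative freezing rates move over time. The bounds in [1] concern two consecutive tasks and treat the distance traveled by the weights as a constant. They do not describe the accumulated effect of this movement. We study it through two questions:

1. *Given a schedule of layerwise freezing rates, how much can the network forget?*
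2. *Can the rates be adapted to the tasks while forgetting stays bounded?*

We work in continual linear regression with a common solution [3], where the tasks do not conflict and all forgetting is due to the learner. Our contributions are:

- Determining the worst-case forgetting of every schedule.
- Characterizing the schedules with bounded forgetting.
- Computing sharp growth rates for periodic and top-$n$ freezing.
- Proving that every bounded finite-memory rule that reacts to generic tasks can forget exponentially.

**Organization:** Section 2 sets up the model. Section 3 states the theorems and the main steps of their proofs. Section 4 reviews related work, Section 5 gives examples, and Section 6 discusses the scope of the results. Complete proofs are in the appendices.

## 2 Problem Formulation

We consider a network linearized in its weights, with $L\ge2$ layers.

*Notations:*

- $w=(w^{(1)},\dots,w^{(L)})\in\mathbb R^d$: the weights, with $w^{(l)}\in\mathbb R^{d_l}$ and $d_l\ge2$.
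- $X_t$: the feature matrix of task $t$, with one row per example and operator norm at most 1.
- $w^*$: a common solution of all tasks. The initial weights satisfy $\|w_0-w^*\|\le1$.
- $\ell_t(w)=\|X_t(w-w^*)\|^2$: the loss on task $t$.
- $w_t$ and $v_t=w_t-w^*$: the weights and the error after task $t$.
- $\operatorname{osc}(h)=\max_lh_l-\min_lh_l$ for $h\in\mathbb R^L$.
- $\chi_N=\cos^{2N}(\pi/2N)$. This increases with $N$, with $\chi_2=1/4$ and $\chi_N\ge1-\pi^2/4N$.

**Definition 1** (Freezing Schedule). A *schedule* is a sequence of profiles $p_t\in(0,1]^L$, where $p_{t,l}$ is the trainable share of layer $l$ during task $t$. We write $s_t=\log p_t$ and $D_t=\operatorname{diag}(p_{t,l}I_{d_l})$.

Task $t$ is learned by small steps along $-D_t\nabla\ell_t$, started at $w_{t-1}$ and run to convergence. The result is
$$v_t=P_tv_{t-1},\qquad P_t=I-D_tX_t^\top(X_tD_tX_t^\top)^+X_t. \tag{1}$$
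Here $P_t$ projects onto $\ker X_t$, orthogonally for the inner product given by $D_t^{-1}$. In particular,
$$\langle v_t,\,D_t^{-1}(v_{t-1}-v_t)\rangle=0. \tag{2}$$

This describes layerwise learning rates directly. To relate it to binary masks, let layer $l$ have $M_l$ filters whose weights $\omega_i$ act through $w^{(l)}=\sum_iB_i\omega_i$, with $\sum_iB_iB_i^\top=I$. Training only the filters in a set $U$ multiplies the gradient in $w^{(l)}$ by $\sum_{i\in U}B_iB_i^\top$. For identical filters this matrix is exactly $(|U|/M_l)I$. That case is the linear counterpart of the task-fully-sensitive layers of [1], whose filters are perfectly correlated. The upper bound in Theorem 2 also covers masks for which the identity is approximate.

Multiplying $p_t$ by a scalar does not change (1). Every schedule can thus be rescaled to decrease in $t$, so our lower bounds for schedules hold even if frozen filters are never released.

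**Definition 2** (Worst-Case Forgetting). The forgetting of task $j$ at time $T$ is $\ell_j(w_T)-\ell_j(w_j)=\|X_jv_T\|^2$. For a given schedule, take suprema over tasks and initial weights and define
$$O_T=\sup\max_{j\le T}\|X_jv_T\|^2,\qquad \overline O_T=\sup\frac1T\sum_{j\le T}\|X_jv_T\|^2,\qquad A_T=\sup\|v_T\|^2 .$$
An infinite schedule is *safe* if $\sup_TO_T<\infty$.

## 3 Continual Learning Forgetting Study

We first treat arbitrary schedules, then specific ones, and finally rules that choose the schedule from the data.

### 3.1 Forgetting Analysis

Worst-case forgetting is governed by a convex program that does not involve the layer sizes.

**Theorem 1.** *For every schedule, $\log A_T$ is the minimum of $\max_lb_{T,l}$ over real numbers $c_t$ and $b_{t,l}$ satisfying $b_{0,l}\ge0$ and*
$$b_{t,l}-b_{t-1,l}\ \ge\ 2\log\cosh\Big(s_{t,l}+c_t-\frac{b_{t-1,l}+b_{t,l}}2\Big)\qquad(1\le t\le T,\ 1\le l\le L). \tag{3}$$
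*Moreover, for $1\le N<T$,*
$$\chi_{T-1}A_T\le O_T\le A_T,\qquad (1-N/T)\,\chi_NA_T\le\overline O_T\le A_T. \tag{4}$$

Hence $O_T=(1-O(1/T))A_T$ and $\overline O_T=(1-O(T^{-1/2}))A_T$, uniformly over schedules. Equal rates give $A_T=1$, which is the worst case found in [3].

To see which features of a schedule matter, define its *energy*
$$\mathcal E_T=\min_{\substack{h_1,\dots,h_T\in\mathbb R^L\\ h_0=h_{T+1}=0}}\ \sum_{t=1}^{T+1}\operatorname{osc}(h_t-h_{t-1})+\sum_{t=1}^T2\log\cosh\Big(\tfrac12\operatorname{osc}(s_t-h_t)\Big). \tag{5}$$
This is a total variation denoising objective [15] for the log-rates. The trend $h$ is charged linearly, and small fluctuations around it are charged quadratically.

**Theorem 2.**

*(a) Every schedule satisfies $\mathcal E_T/(2L+1)\le\log A_T\le\mathcal E_T$. If training uses symmetric matrices $\widetilde D_t$ with $e^{-\eta_t}D_t\preceq\widetilde D_t\preceq e^{\eta_t}D_t$, the upper bound holds with $\eta_t$ added to the argument of $\cosh$.*

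*(b) A schedule is safe if and only if*
$$s_t=c_t\mathbf 1+h_t+z_t\quad\text{with}\quad c_t\in\mathbb R,\quad\sum_t\|h_{t+1}-h_t\|<\infty,\quad\sum_t\|z_t\|^2<\infty. \tag{6}$$

*(c) Under a safe schedule, forgetting tends to zero on every periodic task sequence.*

### 3.2 Growth Rates for Periodic and Top-$n$ Freezing

For a small periodic modulation, the growth rate has a geometric form.

**Theorem 3.** *Let $s_t=\varepsilon\xi_t$, where $\xi$ has period $\tau$. Subtract from each sequence $\xi_{\cdot,l}$ its time average. Let $R$ be the radius of the smallest ball containing the $L$ resulting sequences, in the root-mean-square norm over one period. As $\varepsilon\downarrow0$, both the lower and the upper limit of $T^{-1}\log A_T$ equal $\varepsilon^2R^2+O(\varepsilon^3)$.*

**Definition 3** (Top-$n$ Schedule). Fix $1\le n<L$ and $\kappa>1$. For each task, select a set $S_t$ of $n$ layers. Up to a common factor, let $p_{t,l}=1/\kappa$ for $l\in S_t$ and $p_{t,l}=1$ otherwise.

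**Theorem 4.** *Let $\mu=(\kappa+1)^2/4\kappa$. Top-$n$ schedules have the following properties.*

*(a) The maximum of $A_T$ over all selections is exactly $\mu^T$.*

*(b) There are two tasks, each with one example and its own selection, whose total loss after $T$ alternating steps is $(1-1/\mu)\mu^T$. If each step draws one of them uniformly and independently, the expected total loss is $(1-1/\mu)\big(\frac{1+\mu}2\big)^T$.*

*(c) If the selection is constant on each of $J$ phases of length at least $\tau$, and changes between consecutive phases, then $(\chi_\tau\kappa)^J\le A_T\le\kappa^J$.*

*(d) For a fixed periodic selection that uses all layers equally often, the growth rate of $\log A_T$ as $\kappa\downarrow1$ is*
$$\frac nL\Big(1-\frac nL\Big)\log^2\kappa+O(\log^3\kappa).$$

A fixed selection therefore costs at most a factor $\kappa$, however many tasks arrive. Each change of selection can cost almost another factor $\kappa$.

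### 3.3 A Limit on Task-Adaptive Freezing Rules

So far the tasks were chosen against a given schedule. A learner that sees the tasks first might hope to do better with a good sensitivity score. In this subsection we fix $w^*$, so that a task, including its labels, is determined by its matrix.

**Definition 4** (Freezing Rule). A *rule with memory $m\ge0$* is any map $\Phi$ from windows of $m+1$ tasks to $[1/\kappa,1]^L$, for some finite $\kappa$. It sets $p_t=\Phi(X_{t-m},\dots,X_t)$ for $t>m$, and the first $m$ profiles are arbitrary. A window is *generic* if:

- in some layer, the parts of all its rows are linearly independent, and
- some row of its last task is nonzero in every layer.

Almost every window is generic when the largest layer has at least as many parameters as the window has examples. No continuity is required of $\Phi$.

**Theorem 5.** *Suppose a rule takes non-proportional values on two generic windows. Then for every $w_0\ne w^*$ there are a periodic task sequence and constants $c>0$, $\rho>1$ such that*
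$$\frac1T\sum_{j\le T}\ell_j(w_T)\ge c\rho^T\qquad\text{for all large }T.$$

Selecting the top $n$ layers by any statistic of the previous task's data is a rule with memory one. The theorem applies as soon as two generic windows give different selections. In contrast, a constant rule has forgetting at most $\kappa$.

### 3.4 Key Components of the Proofs

*Theorems 1–4.* **(I)** In terms of the squared errors of the layers, the possible trajectories are described by a convex cone. **(II)** Lagrange duality gives one tridiagonal quadratic form per layer, and completing squares yields (3). **(III)** A slow rotation inside each layer turns error into forgetting at almost no cost.

*Theorem 5.* **(I)** Tasks that are already solved overwrite the rule's memory without moving the weights. **(II)** Unless some cycle amplifies the error, the largest reachable error defines a norm. **(III)** A half-turn of tasks produces projections of norm one, so this norm is Euclidean by Kakutani's theorem. **(IV)** The Euclidean norm determines the profile.

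## 4 Related Work

**Catastrophic Forgetting:** Evron et al. [3] analyzed continual linear regression as a product of orthogonal projections. They showed that average forgetting is at most 1, can approach 1, and vanishes in cyclic and random order. We use their model and their idea of slowly rotating tasks. Dimension-free rates in random order were obtained in [4, 5], and the projection view was extended to homogeneous networks in [6]. These analyses use one fixed metric. Theorem 4(b) shows that the guarantees for linear regression fail under arbitrarily weak task-dependent freezing.

**Continual Learning:** PackNet [2] is the freezing method on which [1] builds, and the curvature bounds in [1] follow [7]. More recently, He et al. [8] computed expected forgetting under frozen training, and Moser et al. [9] argued for layer-adaptive regularization. To our knowledge, the worst case of a time-varying layerwise schedule has not been determined.

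**Variable Metrics:** The closest positive result is that of Combettes and Vũ [10]. It controls projections in metrics $G_t$ that are uniformly bounded above and below and satisfy $G_{t+1}\preceq(1+\eta_t)G_t$ with $\sum\eta_t<\infty$. For layerwise metrics, this is the case $z=0$ of (6). Theorem 2 replaces it by a strictly weaker condition that is also necessary.

Particular changing or mismatched metrics are known to prevent convergence, for example in Adam [11] and in Kaczmarz iterations [12]. Theorem 5 covers all bounded finite-memory layerwise rules and needs no conflict between tasks. The one-step constant $\mu$ is the classical Kantorovich constant. Computing a worst case by convex duality follows performance estimation [13], and building a norm from all future products follows Rota and Strang [14].

## 5 Analytical Examples

The following examples are derived from the theorems. We report no experiments.

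### 5.1 How Fast Must Task-Dependent Protection Decay?

Let a top-$n$ schedule have strength $\kappa_t=e^{\varepsilon_t}$ at task $t$. *It is safe for all selections if and only if $\sum_t\varepsilon_t^2<\infty$.*

For sufficiency, $h=0$ in (5) gives $A_T\le\exp(\frac14\sum_t\varepsilon_t^2)$. For necessity, alternate the selections so that $s_{t,1}-s_{t,2}=(-1)^t\varepsilon_t$. By (6), the increments of this sequence must be square-summable, and their moduli are $\varepsilon_t+\varepsilon_{t+1}$.

Thus $\varepsilon_t=t^{-a}$ is always safe exactly when $a>1/2$, while the condition of [10] requires $a>1$.

### 5.2 What Happens When Freezing Accumulates?

In the experiments of [1], freezing is cumulative. After each task, 80% of a layer's free weights remain free, or for example 78% in a selected layer. Up to a common factor, this gives $p_1=\mathbf 1$ and $p_{t+1,l}=p_{t,l}\,\kappa^{-\mathbf 1[l\in S_t]}$ with $\kappa=80/78$.

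Inequality (9) below, with $h_t=s_t$, gives $A_T\le\kappa^{T-1}$. Suppose one layer is always selected and another never is, so that their final rates have ratio $\kappa^{T-1}$. Present $T-1$ tasks that are already solved, followed by the step (10) with this ratio. We obtain
$$\tfrac14\kappa^{T-1}\le A_T\le\kappa^{T-1}.$$
For the six CIFAR tasks of [1], the upper bound is below 1.14. The effect matters for long sequences or strong protection.

## 6 Discussion

**Reading the Bounds:** The authors of [1] remark that curvature alone does not explain forgetting under freezing. In our model the curvature of every task is bounded by the same constant, yet the worst case ranges from bounded to exponential. It is decided by how the ratios between the layers' rates vary over time.

**Using Information Flow:** A sensitivity score can safely choose one profile for the whole sequence. It can also revise the profile finitely often, or perturb it by square-summable amounts. By Theorem 5, it cannot safely be applied at constant strength to a sliding window of tasks.

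**Scope:** The lower bounds are worst cases over feature matrices in a linearized model with squared loss. They do not predict typical behavior on benchmarks. We evaluate one shared model on all tasks, as in the definition of forgetting in [1], and we do not model weight zeroing or task-specific masks at test time. Theorem 5 does not cover rules that read the current weights or residuals. The upper bounds on $A_T$ use (2) only with "$\ge$", so they also hold for projections onto closed convex sets containing $w^*$, such as margin constraints.

## 7 Conclusion

For linearized networks with jointly solvable tasks, we determined the worst-case forgetting of every layerwise freezing schedule and characterized the safe schedules. We also showed that no bounded finite-memory rule can safely adapt the rates to generic tasks. It remains open whether rules that observe the residuals can do better, and how much of this picture survives feature learning.

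## Appendices

The *task with kernel $H$* is the orthogonal projector onto $H^\perp$. By (1), the task with kernel $\mathbb Rf$ sends an error $v$ to
$$\frac{\langle f,D_t^{-1}v\rangle}{\langle f,D_t^{-1}f\rangle}\,f. \tag{7}$$
In each layer $l$ we fix orthonormal vectors $a_l,a_l'$.

**Lemma 1.** *Split $v,v'$ into blocks indexed by $l$. Suppose that $\sum_le^{-u_l}\langle v'_l,v_l-v'_l\rangle\ge0$, and that $b_l'-b_l\ge2\log\cosh\big(u_l-\frac{b_l+b'_l}2\big)$ for all $l$. Then*
$$\sum_le^{-b'_l}\|v'_l\|^2\le\sum_le^{-b_l}\|v_l\|^2.$$

*Proof.* Fix $l$ and put $\alpha=e^{-b_l}$, $\alpha'=e^{-b_l'}$, $\gamma=e^{-u_l}$. We have
$$\frac{\alpha'}\gamma+\frac\gamma\alpha=2e^{-(b_l'-b_l)/2}\cosh\Big(u_l-\frac{b_l+b_l'}2\Big), \tag{8}$$
so the second hypothesis says $\alpha'\le2\gamma-\gamma^2/\alpha$. Also $\alpha\|v_l\|^2+(\gamma^2/\alpha)\|v_l'\|^2\ge2\gamma\langle v_l,v_l'\rangle$. Together these give
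$$\alpha'\|v_l'\|^2-\alpha\|v_l\|^2\le2\gamma\langle v_l',v_l'-v_l\rangle.$$
Sum over $l$. ∎

## A Proof of Theorem 1

**Upper bound.** Let $(b,c)$ be feasible. By (2) and Lemma 1 with $u=s_t+c_t\mathbf 1$, the quantity $\sum_le^{-b_{t,l}}\|v_t^{(l)}\|^2$ does not increase with $t$. It starts at most at 1. Hence $\log A_T\le\max_lb_{T,l}$.

**A concave program.** Put $g_{t,l}=1/p_{t,l}$. Let $V$ be the maximum of $\sum_lx_{T,l}$ over $x\ge0$, subject to $\sum_lx_{0,l}\le1$ and
$$\psi_t(x):=\sum_lg_{t,l}\big(\sqrt{x_{t-1,l}x_{t,l}}-x_{t,l}\big)\ge0\qquad(1\le t\le T).$$
By Cauchy–Schwarz, these constraints imply $\sum_lg_{t,l}x_{t,l}\le\sum_lg_{t,l}x_{t-1,l}$. The feasible set is therefore compact. Constant sequences are feasible, so $V\ge1$, and a maximizer has $x_t\neq0$ for every $t$. By (2) and Cauchy–Schwarz, every trajectory gives a feasible point $x_{t,l}=\|v_t^{(l)}\|^2$. Thus $A_T\le V$.

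Conversely, take a maximizer $x$ and angles $\theta_t$ with increments in $[0,\pi/2]$. Put
$$f_t=\sum_l\sqrt{x_{t,l}}\,(\cos\theta_t\,a_l+\sin\theta_t\,a_l').$$
Start from $v_0=f_0$, and let task $t$ have kernel $\mathbb Rf_t$. By (7) and $\psi_t\ge0$, we have $v_t=\beta_tf_t$ with $\beta_t\ge\beta_{t-1}\cos(\theta_t-\theta_{t-1})$. Constant angles give $A_T\ge V$, so $A_T=V$.

Next keep $\theta_t=0$ until time $T-N$, and then increase it by $\pi/2N$ per step. This gives $\|v_T\|^2\ge\chi_NA_T$. For each $j\le T-N$ we have $v_T\perp f_j$, so $\|X_jv_T\|=\|v_T\|$. This proves the lower bounds in (4), with $N=T-1$ for the first. The upper bounds follow from $\|X_j\|\le1$.

**Duality.** Write $A=A_T$. The functions $\psi_t$ are concave, and the positive point $x_{t,l}=4^{-t}/2L$ satisfies all constraints strictly. A convex program with finite value and such a point has Lagrange multipliers [16, Theorem 28.2]. That is, there are $\nu,\lambda_t\ge0$ with
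$$\sup_{x\ge0}\Big[\nu+\sum_lx_{T,l}-\nu\sum_lx_{0,l}+2\sum_t\lambda_t\psi_t(x)\Big]=A.$$
Apart from the constant $\nu$, the bracket is positively homogeneous in $x$. That part must be nonpositive, and $\nu=A$.

Restrict $x$ to one layer $l$, and write $z_t=\sqrt{x_{t,l}}$ and $\gamma_t=\lambda_tg_{t,l}$. We obtain
$$q(z):=Az_0^2+2\sum_{t=1}^T\gamma_t(z_t^2-z_{t-1}z_t)-z_T^2\ge0\qquad\text{for all }z\ge0.$$
Taking only $z_T$ nonzero shows $\lambda_T>0$. Suppose $\lambda_t>0=\lambda_{t-1}$ for some $t\ge2$. Then $z_t=1$, $z_{t-1}=2$ and all other entries zero give $q<0$, a contradiction. So every $\lambda_t$ is positive.

Define $\alpha_0=A$ and $\alpha_t=2\gamma_t-\gamma_t^2/\alpha_{t-1}$. As long as $\alpha_0,\dots,\alpha_{t-1}$ are positive,
$$Az_0^2+2\sum_{j\le t}\gamma_j(z_j^2-z_{j-1}z_j)=\sum_{j\le t}\alpha_{j-1}\Big(z_{j-1}-\frac{\gamma_jz_j}{\alpha_{j-1}}\Big)^2+\alpha_tz_t^2.$$
Set $z_t=1$ and choose the earlier entries, which are then positive, so that the squares vanish. If $t<T$, set $z_{t+1}=1/2$ and all later entries to zero. Then $q\ge0$ gives $\alpha_t\ge\gamma_{t+1}/2>0$, and the induction continues. For $t=T$, it gives $\alpha_T\ge1$.

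Finally put $b_{t,l}=\log(A/\alpha_t)$ and $c_t=\log(A/\lambda_t)$, noting that $c_t$ does not depend on $l$. We have $b_{0,l}=0$ and $b_{T,l}\le\log A$. Since $\alpha_t/\gamma_t+\gamma_t/\alpha_{t-1}=2$, identity (8) shows that (3) holds with equality. ∎

## B Proof of Theorem 2

**(a)** Write $\|v\|_h^2=\sum_le^{-h_l}\|v^{(l)}\|^2$, and take any $h$ as in (5). Passing from $h_{t-1}$ to $h_t$ multiplies this squared norm by at most $\exp\max_l(h_{t-1,l}-h_{t,l})$.

Put $r_t=\frac12\operatorname{osc}(s_t-h_t)+\eta_t$. In a suitable orthonormal basis for $\|\cdot\|_{h_t}$, a positive multiple of the form $\widetilde D_t^{-1}$ is diagonal, with entries $e^{-u_i}$ and $|u_i|\le r_t$. Apply Lemma 1 to these coordinates with $b_i'=-b_i=\log\cosh r_t$. It gives $\|v_t\|_{h_t}\le\cosh(r_t)\|v_{t-1}\|_{h_t}$. Therefore
$$\log A_T\le\sum_{t=1}^{T+1}\max_l(h_{t-1,l}-h_{t,l})+\sum_{t=1}^T2\log\cosh r_t. \tag{9}$$
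In (5) we may assume that each $h_t$ has coordinate sum zero. Each maximum in (9) is then at most the corresponding oscillation. This proves the upper bound.

For the lower bound, take an optimal $(b,c)$ in Theorem 1 and put $B=\log A_T$. Each sequence $b_{\cdot,l}$ is nondecreasing with values in $[0,B]$. Let $h_t=(b_{t-1}+b_t)/2$ for $1\le t\le T$.

For $t\le T$, the vector $h_t-h_{t-1}$ is nonnegative, so its oscillation is at most the sum of its entries. These terms total at most $LB$. The last variation term is $\operatorname{osc}(h_T)\le B$.

Since $\frac12\operatorname{osc}(s_t-h_t)\le\max_l|s_{t,l}+c_t-h_{t,l}|$, condition (3) bounds the $t$-th $\log\cosh$ term of (5) by $\sum_l(b_{t,l}-b_{t-1,l})$. These terms also total at most $LB$. Thus $\mathcal E_T\le(2L+1)B$.

**(b)** By (4) and part (a), safety is equivalent to $\sup_T\mathcal E_T<\infty$. If (6) holds, use its $h_1,\dots,h_T$ in (5). Since $h$ is bounded and $2\log\cosh x\le x^2$, the energies are bounded.

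Conversely, suppose $\mathcal E_T\le C$ for all $T$. Choose minimizers with zero coordinate sums. Their entries are bounded by $C$, so a subsequence converges at every $t$. The limit $h$ satisfies
$$\sum_t\operatorname{osc}(h_t-h_{t-1})+\sum_t2\log\cosh\big(\tfrac12\operatorname{osc}(s_t-h_t)\big)\le C,$$
because every partial sum does. Hence $h$ has bounded variation and $\sum_t\operatorname{osc}(s_t-h_t)^2<\infty$. Let $c_t$ be the mean of the entries of $s_t-h_t$, and let $z_t$ be the remainder. This gives (6).

**(c)** The sequences $v_t$, $h_t$ and $z_t$ are bounded. Let $Q_t=\operatorname{diag}(e^{-h_{t,l}}I_{d_l})$ and $G_t=e^{c_t}D_t^{-1}$, so that $\|Q_t-G_t\|=O(\|z_t\|)$. Put $\delta_t=v_{t-1}-v_t$. By (2),
$$\|v_{t-1}\|_{h_t}^2-\|v_t\|_{h_t}^2=\|\delta_t\|_{h_t}^2+2\langle\delta_t,(Q_t-G_t)v_t\rangle\ge c\|\delta_t\|^2-C\|z_t\|^2$$
for constants $c,C>0$. The left sides have bounded partial sums, because $h$ has bounded variation. So $\sum_t\|\delta_t\|^2<\infty$.

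If the tasks have period $\tau$, each was solved within the last $\tau$ steps. Its loss at time $T$ is thus at most $\big(\sum_{T-\tau<t\le T}\|\delta_t\|\big)^2$, which tends to zero. ∎

## C Proof of Theorem 3

Write $\xi_t=\bar\xi+\zeta_t$, where $\bar\xi$ is the time average. Let $(o_t)$ be the center of the smallest ball, and put $z_{t,l}=\zeta_{t,l}-o_t$. Let $R_l^2\le R^2$ be the time average of $z_{t,l}^2$. All implied constants depend only on $\xi$.

**Upper bound.** Put $\rho=\varepsilon^2R^2+K\varepsilon^3$, with $K$ to be chosen, and $\xi_{\min}=\min_l\bar\xi_l$. Define
$$b_{t,l}=\varepsilon(\bar\xi_l-\xi_{\min})+\rho t+\varepsilon^2\sum_{j\le t}(z_{j,l}^2-R_l^2),\qquad c_t=-\varepsilon(o_t+\xi_{\min})+\rho\big(t-\tfrac12\big).$$
The sum over $j$ is periodic in $t$. The argument of $\cosh$ in (3) is therefore $\varepsilon z_{t,l}+O(\varepsilon^2)$, and it does not depend on $K$. So the right side of (3) is at most $\varepsilon^2z_{t,l}^2+O(\varepsilon^3)$, while the left side is at least $\varepsilon^2z_{t,l}^2+K\varepsilon^3$. For a large constant $K$, Theorem 1 gives $\log A_T\le\rho T+O(1)$.

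**Lower bound.** The center of a smallest enclosing ball is a convex combination of the points on its boundary. Its weights form a distribution $\pi$ on the layers with
$$\frac1\tau\sum_{t=1}^\tau\operatorname{Var}_\pi(\zeta_t)=R^2.$$
Put $Z_t=\sum_{j\le t}\zeta_j$ and $f_t=\sum_l\sqrt{\pi_l}\,e^{\varepsilon Z_{t,l}}a_l$. Both sequences are periodic. Start from $f_0$ and use the tasks with kernels $\mathbb Rf_t$.

Let $U_t=2Z_{t-1}-\bar\xi$. By (7), step $t$ sends $f_{t-1}$ to $\beta_tf_t$, where $\beta_t=\mathbb E_\pi e^{\varepsilon U_t}/\mathbb E_\pi e^{\varepsilon(U_t+\zeta_t)}$. Expanding,
$$2\log\beta_t=-2\varepsilon\,\mathbb E_\pi\zeta_t-\varepsilon^2\big[4\operatorname{Cov}_\pi(Z_{t-1},\zeta_t)-2\operatorname{Cov}_\pi(\bar\xi,\zeta_t)+\operatorname{Var}_\pi(\zeta_t)\big]+O(\varepsilon^3).$$
Over one period, $\sum_t\zeta_t=0$. Telescoping $\operatorname{Var}_\pi(Z_t)$ also gives $2\sum_t\operatorname{Cov}_\pi(Z_{t-1},\zeta_t)=-\sum_t\operatorname{Var}_\pi(\zeta_t)$. Each period therefore adds $\tau\varepsilon^2R^2+O(\varepsilon^3)$ to $\log\|v_t\|^2$. ∎

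## D Proof of Theorem 4

**(a), (b)** Inequality (9) with $h=0$ gives $A_T\le\cosh^{2T}(\frac12\log\kappa)=\mu^T$.

For the lower bound, work in the plane spanned by $a_1,a_2$, which every $D_t$ preserves. Let
$$f_{\mathsf A}=\frac{\sqrt\kappa\,a_1+a_2}{\sqrt{1+\kappa}},\qquad f_{\mathsf B}=\frac{a_1+\sqrt\kappa\,a_2}{\sqrt{1+\kappa}}.$$
The single example of task $\mathsf A$ is a unit vector in this plane orthogonal to $f_{\mathsf A}$. Its selection contains layer 2 but not layer 1. Task $\mathsf B$ is defined symmetrically. By (7), applied within the plane,
$$P_{\mathsf A}f_{\mathsf B}=\frac{\sqrt\kappa+\kappa\sqrt\kappa}{2\kappa}f_{\mathsf A}=\sqrt\mu\,f_{\mathsf A},\qquad P_{\mathsf B}f_{\mathsf A}=\sqrt\mu\,f_{\mathsf B}. \tag{10}$$

Start from $v_0=f_{\mathsf B}$, and let $W$ count the switches in the sequence $\mathsf B,X_1,\dots,X_T$. Then $\|v_T\|^2=\mu^W$. Since $\langle f_{\mathsf A},f_{\mathsf B}\rangle^2=1/\mu$, the total loss is $(1-1/\mu)\mu^W$. Alternation gives $W=T$, and random order gives $W\sim\operatorname{Bin}(T,\frac12)$.

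**(c)** Use $h_t=s_t$ in (9). The start of each phase contributes $\log\kappa$, and all other terms vanish.

For the lower bound, let $l_j$ be a layer newly selected in phase $j$, and let $l_{J+1}$ be unselected in phase $J$. Start from $a_{l_1}$. During phase $j$, use tasks with one-dimensional kernels that turn from $a_{l_j}$ to $a_{l_{j+1}}$ in equal angles, measured in the metric $D_t^{-1}$. The squared norm in this metric is multiplied by at least $\chi_\tau$. In this phase $l_j$ is selected and $l_{j+1}$ is not, so the Euclidean squared norm is multiplied by at least $\chi_\tau\kappa$.

**(d)** Apply Theorem 3 with $\xi_{t,l}=-\mathbf 1[l\in S_t]$ and $\varepsilon=\log\kappa$. The $L$ centered sequences sum to zero, and each has mean square $\frac nL(1-\frac nL)$. This number is therefore $R^2$. ∎

## E Proof of Theorem 5

We use Kakutani's theorem [17]: *if every two-dimensional subspace of a real three-dimensional normed space is the range of a linear projection of norm one, then the norm comes from an inner product.*

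Note that $d\ge4$, and that every projection (1) chosen by the rule has Euclidean operator norm at most $\sqrt\kappa$.

**Step 1: reachability.** Call a task *idle* for $v$ if it annihilates $v$. Such a task leaves $v$ unchanged under every profile.

Write $v\to v'$ if some finite task sequence, beginning with $m$ tasks idle for $v$, takes the error $v$ to $v'$. The idle tasks fill the memory, so the outcome does not depend on earlier history. The relation is therefore reflexive and transitive, and $v\to v'$ implies $\lambda v\to\lambda v'$. Define
$$N(v)=\sup\{\|v'\|:v\to v'\}\in[\|v\|,\infty].$$
Then $v\to v'$ implies $N(v')\le N(v)$.

Let $f,f'$ be unit vectors with $\|f-f'\|\le1/(2\sqrt\kappa)$. The task with kernel $\mathbb Rf'$ sends $f$ to $f'+P(f-f')=\lambda f'$, with $\lambda\ge\frac12$. Chaining such steps gives a constant $c_0>0$ with the following property. For every $v\ne0$ and every unit vector $f$,
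$$v\to\lambda f\quad\text{for some }\lambda\ge c_0\|v\|, \tag{11}$$
by a sequence that ends with the task with kernel $\mathbb Rf$.

**Step 2: the case of infinite $N$.** Suppose $N(f)=\infty$ for some $f$. Use (11) to move from $v_0$ to a direction not parallel to $v_0$, and then to a multiple of $f$. From there, reach an error so large that (11) returns it to $\Lambda v_0$ with $\Lambda\ge2$.

Repeat this whole sequence periodically. The error is multiplied by $\Lambda$ in every period. Each period contains two tasks whose kernels are distinct lines, so the average loss at large times $T$ is at least a constant times $\|v_T\|^2$. The conclusion of the theorem follows.

It remains to show that if $N$ is finite everywhere, then all profiles on generic windows are proportional.

**Step 3: $N$ is a norm.** Homogeneity and positivity are clear. Given $v,v'$, choose a list of $m$ tasks idle for both. Prepending this list to an admissible sequence does not change its outcome. The suprema defining $N(v)$, $N(v')$ and $N(v+v')$ may thus be taken over sequences that begin with it. Each such sequence acts linearly on $\operatorname{span}(v,v')$, because the profiles depend only on the tasks. Hence $N(v+v')\le N(v)+N(v')$.

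**Step 4: $N$ is Euclidean.** Let $E\subset H$ be subspaces of dimensions 2 and 3. Choose unit vectors $u\in H\cap E^\perp$ and $u'\perp H$, and an integer $J>\pi\sqrt\kappa$. Put
$$u_j=\cos(\pi j/J)\,u+\sin(\pi j/J)\,u',\qquad H_j=E\oplus\mathbb Ru_j .$$
Present $m$ copies of the task with kernel $H_0=H$, followed by the tasks with kernels $H_1,\dots,H_J=H$. This defines a linear map $S:H\to H$ that fixes $E$ pointwise and does not increase $N$.

Modulo $E$, step $j$ sends $u_{j-1}$ to $\lambda_ju_j$, where
$$\lambda_j=1+\langle P(u_{j-1}-u_j),u_j\rangle\ge1-\pi\sqrt\kappa/J>0.$$
Since $u_J=-u$, we have $Su=-\lambda u$ modulo $E$, for some $\lambda>0$.

The convex combination $(\lambda I+S)/(1+\lambda)$ fixes $E$, maps $H$ into $E$, and does not increase $N$. It is thus a projection onto $E$ of norm one. By Kakutani's theorem, $N$ is Euclidean on every three-dimensional subspace. It therefore satisfies the parallelogram law, and $N(v)^2=\langle v,Qv\rangle$ for a positive definite matrix $Q$.

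**Step 5: $Q$ determines the profile.** Take a window with last task $X$, profile $p$, rate matrix $D$ and projection $P$. Let $H$ be the common kernel of its first $m$ tasks, and let $E=H\cap\ker X$.

For $v\in E$, $f\in H$ and $\theta\in\mathbb R$, we have $v+\theta f\to v+\theta Pf$. Hence $N(v+\theta Pf)^2\le N(v+\theta f)^2$. The terms linear in $\theta$ must agree, so $\langle v,Q(I-P)f\rangle=0$. Thus $Q(I-P)H$ lies in $E^\perp$, which is the span of the rows of the window.

Suppose the rows of $X$ are linearly independent modulo the earlier rows. Then $X$ is surjective on $H$, and (1) gives $(I-P)H=D\operatorname{range}(X^\top)$. Consequently,
$$QDx\in\operatorname{span}\{\text{rows of the window}\}\qquad\text{for every row }x\text{ of }X. \tag{12}$$

First apply (12) to a window $(y,\dots,y,x)$ of single unit examples, where $x$ lies in one layer and $y$ is not parallel to $x$. It gives $Qx\in\operatorname{span}(x,y)$ for every such $y$, so $Qx$ is parallel to $x$. Every nonzero vector within a layer is then an eigenvector of $Q$. Hence $Q=\operatorname{diag}(q_lI_{d_l})$ with $q_l>0$.

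Now take a generic window, and let $x$ be a row of its last task that is nonzero in every layer. By (12), $QDx$ is a linear combination of the rows of the window. Read this identity in a layer where the rows are independent. There the left side is a multiple of the part of $x$, so the coefficients of all other rows vanish.

Thus $QDx=\alpha x$ for a scalar $\alpha$, and $q_lp_l=\alpha$ for every $l$. On every generic window, the profile is proportional to $(1/q_1,\dots,1/q_L)$. This contradicts the hypothesis, so the case of Step 2 must occur. ∎
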